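# Hierarchical Retrieval on Growing Trees: The Dimension and the Cost of Re-Embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

In hierarchical retrieval, a dual encoder must return all ancestors of a query. You et al. (2025) achieve this in dimension $O(s\log m)$ for $m$ documents with at most $s$ ancestors each. Gokhale et al. (2026) showed that dimension 3 is enough for a tree known in advance. We consider forests that grow by leaf insertions, with $m\ge s^2$. Query vectors may be recomputed for free, but replacing a stored document vector has a cost. If no document is ever re-embedded, we prove that the bound of You et al. is optimal at its margin $\Theta(1/\sqrt s)$.

We then determine what re-embedding buys, up to factors polylogarithmic in $m$, for encoders that have at least inverse-polynomial margin and succeed with high probability on each fixed insertion sequence. With at most $r$ re-embeddings of each document, the optimal dimension is $s^{1/(r+1)}$. With an expected average of $\rho$ re-embeddings per document, for fixed $\rho\in(0,1)$ not of the form $1-2^{-J}$, it is $s^{1/\lceil\log_2(1/(1-\rho))\rceil}$. For every fixed $\rho>1$, it is polylogarithmic in $m$.

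## 1 Introduction

A **dual encoder (DE)** represents queries and documents by vectors and retrieves by inner product. In **hierarchical retrieval (HR)**, introduced by You et al. (2025), the documents form a hierarchy, and a query matches one document together with all of its ancestors. Their construction gives each document a random vector and each query the normalized sum of its matches. With $m$ documents and at most $s$ matches per query, it has dimension $O(s\log m)$ and margin of order $1/\sqrt s$.

For trees this bound looks far from optimal, since Gokhale et al. (2026) obtain dimension 3 from a depth-first search. However, the random construction has a property that the depth-first search lacks: when a new leaf is added, every stored vector remains valid. This matters because document vectors are kept in a search index, and each change must be written back to it.

**Why is a growing hierarchy hard?** When a document arrives, the encoder does not know whether it will stay a leaf or acquire many descendants. Whatever the stored vectors fail to anticipate must be carried by the query vector. This suggests a first question.

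> *Q1: Can an encoder that never changes a stored vector beat $O(s\log m)$ on trees?*

At the same margin it cannot, so we ask how much change is needed.

> *Q2: How many re-embeddings does it take to reduce the dependence on depth?*

Our answers are as follows. They concern forests of depth at most $s$ with $m\ge s^2$ documents, insertion sequences fixed in advance, and freely recomputed queries. The dimension lower bounds in the last two items assume margin $m^{-O(1)}$. The notation $\tilde\Theta$ hides powers of $\log m$.

- **Without re-embedding, the bound of You et al. is optimal.** No encoder has margin above $10/\sqrt s$, and margin $\Omega(1/\sqrt s)$ requires dimension $\Omega(s\log m)$ (Section 3).

- **A cap of $r$ re-embeddings per document gives dimension $\tilde\Theta(s^{1/(r+1)})$.** In particular, one re-embedding per document reduces $s$ to $\sqrt s$, and no further (Section 4).

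- **An average of one re-embedding per document is a sharp threshold.** Our main result determines the dimension for a fixed expected average $\rho$, away from the breakpoints in the table below (Section 5).

| Average $\rho$ | Optimal dimension |
|---|---|
| $0\le\rho<1/2$ | $\tilde\Theta(s)$ |
| $1/2<\rho<3/4$ | $\tilde\Theta(s^{1/2})$ |
| $3/4<\rho<7/8$ | $\tilde\Theta(s^{1/3})$ |
| $1-2^{-J}<\rho<1-2^{-J-1}$ | $\tilde\Theta(s^{1/(J+1)})$ |
| $\rho>1$ | at most $\operatorname{polylog} m$ |

### 1.1 Related Work

**Geometry of retrieval.** The $O(s\log m)$ bound has a precursor in multi-label classification (Guo et al., 2019). Bangachev et al. (2026) prove a matching lower bound when every set of $s$ documents must be retrievable. Gokhale et al. (2026) bound the dimension for static hierarchies in terms of treewidth and cross-edges. Wikum et al. (2026) measure the capacity of a frozen index by optimizing freely over query vectors, and we use the same convention. These results do not address re-embedding.

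**Dynamic labeling.** The closest earlier lower bound is due to Cohen, Kaplan and Milo (2010). They show that ancestry labels that never change need linear length in general, and length of order depth times log-degree in bounded trees. Our Theorem 3.1 uses an adversary of their kind. Korman, Peleg and Rodeh (2004) and Korman (2007) allow relabeling and count messages in a distributed model.

One can also maintain depth-first intervals by online list labeling. Combined with Gokhale et al., this gives dimension 3, inverse-polynomial margin, and $O(\log m)$ re-embeddings per document on average. That logarithm is necessary for list labeling with polynomially many labels (Babka et al., 2012; Bulánek et al., 2013). We reduce it to $1+\varepsilon$, with polylogarithmic dimension and inverse-polylogarithmic margin.

**Techniques.** Our capacity lemma is the Gaussian perturbation argument from PAC-Bayes margin bounds (Langford and Shawe-Taylor, 2002). A quantity of the same form appears in Alon and Klartag (2017). Testing a limited family of predictors against fair coins is standard in online learning (Ben-David et al., 2009). Our constructions draw on path decompositions (Sleator and Tarjan, 1983) and binary-counter rebuilding (Bentley and Saxe, 1980).

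## 2 Problem Setup

**Growing hierarchies.** Fix known parameters $s\ge2$ and $m\ge\max\{s^2,512\}$. An *insertion sequence* adds $m$ documents, one per step. Each is a new root or a child of an earlier document. Let $S(u)$ consist of $u$ and its ancestors. We call $|S(u)|$ the *depth* of $u$ and require it to be at most $s$.

**Definition 2.1 (Online DE).** An *online DE* of dimension $d$ and margin $\gamma\in(0,1]$ is a randomized algorithm. At each step it sees the new document $v$ and its parent, and stores a unit vector $x_v\in\mathbb R^d$. It may also replace vectors of older documents, and each replacement is one *re-embedding*.

The DE is *correct* after a step if every present document $u$ has a unit vector $q$ and a threshold $\tau\in[-1,1]$ such that, for all present $v$,
$$
\langle q,x_v\rangle\ge\tau+\gamma\ \text{ if } v\in S(u),\qquad
\langle q,x_v\rangle\le\tau-\gamma\ \text{ if } v\notin S(u).
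$$
On every fixed insertion sequence, it must be correct after all steps with probability at least $1-1/m$.

Our lower bounds allow the threshold to depend on the query. Our constructions use a single threshold and explicit query vectors.

**Costs.** An online DE has *cap* $r$ if it never re-embeds any document more than $r$ times. It has *rate* $\rho$ if, on every insertion sequence, the expected number of re-embeddings is at most $\rho m$.

**Capacity.** We state lower bounds through the quantity
$$
B=(d+1)\ln\Big(1+\frac{8\ln 2m}{(d+1)\gamma^2}\Big)+\ln4, \tag{1}
$$
which bounds the information a query can carry. In every dimension, $B=O(\gamma^{-2}\log m)$. If $\gamma\ge m^{-O(1)}$, then also $B=O(d\log m)$. A lower bound on $B$ therefore limits both margin and dimension.

Some assumption on the margin is needed to bound the dimension. With unlimited precision, nested intervals can be assigned online, and dimension 3 suffices without re-embedding.

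## 3 The Geometry of Dual Encoders without Re-Embedding

The construction of You et al. is an online DE with cap 0. The next theorem shows that its margin, and its dimension at that margin, are optimal up to constants.

**Theorem 3.1.** *Every online DE with cap 0 satisfies $\gamma\le10/\sqrt s$ and*
$$
d=\Omega\left(\frac{s\log m}{\log\big(2+1/(s\gamma^2)\big)}\right).
$$
*For every $\gamma\in[1/m,\,1/(16\sqrt s)]$, some online DE with cap 0 attains this dimension up to a constant factor.*

The hard sequence repeatedly inserts about $m/s$ siblings and continues below a random one. The final query has to identify all $s$ choices. All proofs are in the appendices.

**Comparing Theorem 3.1 with prior work.** The lower bound of Bangachev et al. has the same form, but it uses $\binom ms$ queries, whereas a forest has only $m$. For static forests such a bound is false, since the three-dimensional construction can be given inverse-polynomial margin. Relative to Cohen, Kaplan and Milo, Theorem 3.1 leaves the query free and gives the sharp dependence on the margin.

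## 4 Towards Lower Dimension with Capped Re-Embedding

The random construction spends one term of the query on each ancestor. Re-embedding lets a few terms stand for a long path. We describe this with *tokens*, which are symbols that are later replaced by independent Gaussian vectors.

**Token schemes.** A *token scheme of size $(a,b)$* maintains online a set $T(v)$ of at most $a$ tokens for each document. After every step, each $u$ must have disjoint token sets $A^+,A^-$ with $|A^+|+|A^-|\le b$ such that
$$
|T(v)\cap A^+|-|T(v)\cap A^-|\quad
\begin{cases}\ge1,& v\in S(u),\\ \le0,& v\notin S(u).\end{cases} \tag{2}
$$
By Lemma A.3, such a scheme gives an online DE of dimension $O(ab\log m)$ that re-embeds $v$ only when $T(v)$ changes.

**Layers, blocks and runs.**

- A *layer of scale $L$* is a depth interval $\{iL+1,\dots,(i+1)L\}$, with $i\ge0$.
- A *block* consists of a document at the first depth of a layer, called its *top*, and all its descendants in that layer.
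- A *run* is a downward path of $L$ documents from the top of a block to the last depth of its layer.

Each document lies in one block of each scale. The *weight* $w(v)$ is the current number of descendants of $v$, including itself. Put $\ell=\lceil\log_2s\rceil+1$, and call the scales $1,2,\dots,2^{\ell-1}$ *dyadic*. Every interval of depths is a disjoint union of at most $2\ell$ dyadic layers.

> **Algorithm 1: Sealing runs, with cap $r\le\ell$.**
>
> Let $k=\lceil s^{1/(r+1)}\rceil$. Treat each scale $k,k^2,\dots,k^r$ separately.
>
> 1. Documents start unnamed and runs start unsealed. The *level* of a run is the number of distinct names on it.
> 2. To *seal* the run ending at $z$, give the name $z$ to each of its unnamed documents.
> 3. After each insertion, repeat the following while possible. Find two unsealed runs of equal level, one lying below the last document of the other, and seal the upper one.

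Each document is named at most once per scale. The delay in step 3 ensures that no run collects more than $\log_2m+1$ names.

**Theorem 4.1.** *Let $r\ge0$ be an integer.*

*(a) Every online DE with cap $r$ has $B\ge s^{1/(r+1)}/(16(r+1))$.*

*(b) There is an online DE with cap $r$ such that*
$$
d=O\big(s^{1/(r+1)}\log^7m\big),\qquad \gamma^{-2}=O\big(s^{1/(r+1)}\log^6m\big).
$$

Thus no constant cap removes the polynomial dependence on depth. A constant average can remove it, as we show next.

## 5 Improving the Average Cost of Re-Embedding

### 5.1 A Threshold at One Re-Embedding per Document

**Theorem 5.1.** *Let $J\ge1$ be an integer and $\varepsilon\in(0,1)$.*

*(a) Every online DE with rate $1-2^{-J}-\varepsilon$ has $B\ge\varepsilon^2s^{1/J}/98$.*

*(b) There is an online DE with rate $1-2^{-J}+\varepsilon$ such that*
$$
d=O\big(\varepsilon^{-3}s^{1/(J+1)}\log^{12}m\big),\qquad
\gamma^{-2}=O\big(\varepsilon^{-3}s^{1/(J+1)}\log^{11}m\big).
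$$
*The implied constants are absolute.*

The table in Section 1 follows. For $\rho<1/2$, combine Theorem 3.1 with (a) for $J=1$. Between $1-2^{-J}$ and $1-2^{-J-1}$, combine (b) for $J$ with (a) for $J+1$. For $\rho>1$, use (b) with $J=\ell$. The same table gives the optimal $\gamma^{-2}$ in unrestricted dimension.

To see where the breakpoints come from, build two equally long branches, toss a coin, and continue below the winner. A query can record only about $B$ such tosses. Over many more tosses, about half of the documents on the branches must therefore be re-embedded. The winning paths contain half of the documents, and they serve as the branches at the next scale. Over $J$ scales the cost per document is $\frac12+\frac14+\dots+2^{-J}$.

### 5.2 Main Algorithm: Pruning and Promotion

Algorithm 1 re-embeds a document when it turns out to lie on a long path. The opposite policy assumes that every new document will lie on a long path, and re-embeds it once if it falls behind. We call this *pruning*. The few documents that this policy handles badly are *promoted* to Algorithm 1. A random delay mixes the two policies and saves the last $2^{-J}$.

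> **Algorithm 2: Pruning and promotion, with $J\le\ell$ scales.**
>
> Let $k=\lceil s^{1/(J+1)}\rceil$ and $L_j=k^j$ for $1\le j\le J$. Let $K=\lceil4\ell(\ell+1)/\varepsilon\rceil$ and $M=\ell K$. Blocks of these scales start open. At each insertion:
>
> 1. **Join.** The new document becomes a *member* of each of its open blocks.
> 2. **Close.** A block of scale $L$ *closes* when the weight of its top reaches $KL$.
> 3. **Prune.** When a block of scale $L$ closes, each member $v$ with $Mw(v)<L$ is *pruned*. It ceases to be a member of all blocks of scale greater than $Mw(v)$.
> 4. **Promote.** A run is *anchored* if a child of its last document is the top of a closed block of the same scale. Any document on an anchored run that is not a member of that run's block is *promoted* permanently.
>
> Before the first step, draw $I$ with $\Pr[I=i]=2^{i-1-J}$ for $1\le i\le J$ and $\Pr[I=J+1]=2^{-J}$. A document $v$ holds three kinds of tokens.
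>
> - It holds an *address token* for each dyadic block containing it.
> - It holds a *membership token* for each block of which it is a member. Those of scale $L_j$ with $j\ge I$ are withheld until $Mw(v)\ge L_I$.
> - If promoted, it holds its tokens from a separate simulation of the scheme of Theorem 4.1(b), with cap $\ell$, on the whole forest.

Address tokens never change. Queries use them with a negative sign to cancel members of a block that are not ancestors.

## 6 Conclusion

For growing forests without re-embedding, the $O(s\log m)$ bound is optimal at its margin. Limited re-embedding lowers the exponent of $s$ in discrete steps, and any fixed average above one gives polylogarithmic dimension.

Our encoders are told the parent of each document, so we do not address learning from matching pairs. We have not optimized the logarithmic factors, and the constructions of Sections 4 and 5 improve on $s\log m$ only for deep hierarchies. The exact rates $\rho=1-2^{-J}$ remain open, as does polylogarithmic dimension at $\rho=1$.

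## Appendix A: Common Tools

### A.1 Tools for the lower bounds

A halfspace $h\subseteq\mathbb R^d$ *fits* $u$ if the documents whose current vectors lie in $h$ are exactly those of $S(u)$.

**Lemma A.1.** *There is a distribution $\pi$ on halfspaces, depending only on $d,\gamma,m$, such that whenever the DE is correct, $\pi\{h:h\text{ fits }u\}\ge e^{-B}$ for every $u$. Consequently $B\ge\ln m$.*

*Proof.* Let $D=d+1$, and identify $\theta\in\mathbb R^D$ with the halfspace $\{x:\langle\theta,(x,1)\rangle>0\}$. Set
$$
\sigma^2=\frac{\gamma^2}{4\ln2m},\qquad \sigma_0^2=\sigma^2+\frac2D,\qquad \pi=\mathcal N(0,\sigma_0^2\,\mathrm{Id}).
$$
Given $q,\tau$ for $u$, let $\theta^*=(q,-\tau)$ and $\nu=\mathcal N(\theta^*,\sigma^2\,\mathrm{Id})$. A sample from $\nu$ misclassifies a given document with probability at most $e^{-\gamma^2/(4\sigma^2)}=1/(2m)$. So the set $E$ of halfspaces that fit $u$ has $\nu(E)\ge1/2$. Since $\|\theta^*\|^2\le2$,
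$$
\mathrm{KL}(\nu\|\pi)=\frac12\Big(\frac{D\sigma^2+\|\theta^*\|^2}{\sigma_0^2}-D+D\ln\frac{\sigma_0^2}{\sigma^2}\Big)\le\frac{B-\ln4}2 .
$$
By data processing, $\mathrm{KL}(\nu\|\pi)\ge\nu(E)\ln(1/\pi(E))-\ln2$. Hence $\pi(E)\ge e^{-B}$.

After a correct final step, the $m$ documents have disjoint sets of fitting halfspaces. Therefore $me^{-B}\le1$. ∎

Our hard sequences are random and independent of the DE's own randomness. We pad them at the end with isolated roots to reach $m$ documents.

**Lemma A.2.** *Fix a step, and let $u$ be a possibly random document present at that step. Let $\mathcal A_h$ be events with $\Pr[\mathcal A_h]\le p$ for each fixed halfspace $h$. With probability at least $1-1/m-pe^B$, there is an $h$ that fits $u$ at that step and for which $\mathcal A_h$ fails.*

*Proof.* The random variable $\pi\{h:\mathcal A_h\text{ holds}\}$ has mean at most $p$. By Markov's inequality, it is below $e^{-B}$ except with probability $pe^B$. If the DE is also correct, Lemma A.1 supplies $h$. ∎

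**Tournaments.** Fix an integer $k\ge2$. A *tournament of order 0* below $u$ inserts one child of $u$, called its *exit*.

A *tournament of order $j\ge1$* below $u$ sets $u_0=u$ and plays $k$ rounds. Round $i$ runs two independent tournaments of order $j-1$ below $u_{i-1}$, one after the other. A fair coin then declares one contestant the winner, and its exit becomes $u_i$. We use two versions, each applied at all orders.

- In the *winner version*, the exit is $u_k$.
- In the *loser version*, a uniformly random round is drawn at the end, and the exit is that of its loser.

The *trunk* of a tournament consists of its exit and those ancestors of the exit that it inserted. A tournament of order $j$ inserts $(2k)^j$ documents and adds at most $k^j$ to the depth. Outermost tournaments start below a fictitious document whose children are roots.

For a document on a contestant's trunk, its *recorded vector* is its vector just before that round's coin toss. The toss is independent of everything recorded so far. The set $S(u_k)$ contains all winners' trunks and avoids all losers' trunks. This gives the following observation.

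> **(∗)** Suppose $h$ fits $u_k$ at the end of the tournament. Every document on a winner's trunk with recorded vector outside $h$ was re-embedded between its toss and the end of the tournament. The same holds for every document on a loser's trunk with recorded vector inside $h$.

### A.2 Tools for the constructions

**Lemma A.3.** *A token scheme of size $(a,b)$ gives an online DE with $d=O(ab\log m)$ and $\gamma=1/(16\sqrt{ab})$. It re-embeds $v$ only when $T(v)$ changes.*

*Proof.* Condition on the scheme's own randomness, and let $g=1/\sqrt{ab}$. The vectors
$$
\hat x_v=\mathbf 1_{T(v)}/\sqrt a,\qquad \hat q=(\mathbf 1_{A^+}-\mathbf 1_{A^-})/\sqrt b
$$
have norm at most 1. Their inner product is at least $g$ for a match and at most 0 otherwise.

Let $\Pi$ have $n$ rows, one column per token, and independent $\mathcal N(0,1/n)$ entries. We use the Johnson–Lindenstrauss lemma in the following standard form. For an absolute $c>0$, fixed $y,z$ of norm at most 1, and $0<\delta\le1$,
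$$
\Pr\big[\,|\langle\Pi y,\Pi z\rangle-\langle y,z\rangle|>\delta\,\big]\le4e^{-c\delta^2n}.
$$
A fixed insertion sequence involves at most $3m^3$ relevant inner products and squared norms. With $n=O(g^{-2}\log m)$, all of them are preserved within $g/4$ with probability at least $1-1/m$.

Use the vectors $\Pi\hat x_v/2$ and $\Pi\hat q/2$. Pad them to unit length with one extra coordinate for documents and another for queries. If a norm exceeds 1, use a fixed unit vector instead; this occurs only in the failure event. Matches now score at least $3g/16$ and all other pairs at most $g/16$. Take $\tau=g/8$. ∎

**Lemma A.4.** *Let $s\le k^{J+1}$, and let some runs of scales $k,\dots,k^J$ be called ready. Suppose that at each of these scales, at most $N$ layers meet $S(u)$ in a nonempty set that is not a ready run. Then $S(u)$ can be partitioned into at most $k(1+JN)$ pieces, each a ready run or a single document.*

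*Proof.* Split $S(u)$ along the layers of scale $k^J$. Split every piece that is not a ready run along the layers of the next smaller scale, and continue down to scale 1. There are at most $1+JN$ splits, each into at most $k$ pieces. ∎

## Appendix B: Proof of Theorem 3.1

**Lower bound.** Let $W=\lfloor m/s\rfloor\ge m^{1/3}$. Insert $W$ roots and choose one uniformly at random. Insert $W$ children of it and choose one of those. Continue for $s$ rounds in total, and let $u$ be the last choice.

Since vectors never change, a fixed $h$ fits $u$ only if, in every round, it contains the vector of exactly one new document and that document is chosen. This has probability at most $W^{-s}$. Apply Lemma A.2 with $\mathcal A_h$ the event that $h$ fits $u$. Its conclusion is then impossible, so $W^{-s}e^B\ge1-1/m\ge1/2$. As $s\ge2$ and $m\ge512$,
$$
B-\ln4\ \ge\ \tfrac s3\ln m-\ln8\ \ge\ \tfrac s6\ln m .
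$$
Put $t=s\ln m/(d+1)$. By (1),
$$
\frac t6\le\ln\Big(1+\frac{16t}{s\gamma^2}\Big).
$$
The inequality $\ln(1+x)\le x$ gives $\gamma^2\le96/s$. The right side is also at most $\ln(1+16t)+\ln(1+1/(s\gamma^2))$. Hence $t=O(\log(2+1/(s\gamma^2)))$, which is the bound on $d$.

**Upper bound.** Let $\beta=2\gamma\sqrt s\in[1/m,1/8]$ and $\eta=\sqrt{2\beta}$. By a volume argument, the unit ball of $\mathbb R^{n-1}$ contains at least $\eta^{-(n-1)}$ points at pairwise distance at least $\eta$. Lift them to a hemisphere. For some $n=O(\log m/\log(1/\beta))$, this gives $m$ unit vectors in $\mathbb R^n$ with pairwise inner products at most $1-\beta$.

Reserve $n$ coordinates for each depth. Give the $i$-th document the $i$-th of these vectors, placed in the coordinates of its depth. For the query $u$, take $s^{-1/2}\sum_{v\in S(u)}x_v$ and pad it to unit length in an extra coordinate. Matches score $1/\sqrt s$, and other documents score at most $1/\sqrt s-2\gamma$. The dimension is $sn+1$, as required. ∎

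## Appendix C: Proof of Theorem 4.1

### C.1 The lower bound

Let $k=\lfloor s^{1/(r+1)}\rfloor$. We may assume $k\ge2$, since otherwise the claim follows from $B\ge1$. Run one tournament of order $r+1$ in the loser version. It inserts $(2k)^{r+1}\le s^2\le m$ documents and has depth at most $s$.

Call a tournament of order $j$ *worn* if, at its end, some document on its trunk has been re-embedded at least $j$ times. The highest such document is its *witness*. Let $f_j$ be the probability of not being worn, averaged over all sub-tournaments of order $j$. Then $f_0=0$, and the cap forces $f_{r+1}=1$. We show that
$$
f_{j+1}\le f_j+\frac tk+\frac2m,\qquad\text{where } t=\lceil3B\rceil. \tag{3}
$$

Fix a sub-tournament of order $j+1$ and a halfspace $h$. Call a round *exposed* if some contestant is worn and the recorded vector of its witness lies outside $h$. Call it *decisive* if such a contestant wins. Exposure is determined before the toss, and an exposed round is decisive with conditional probability at least $1/2$.

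Let $\mathcal A_h$ be the event that there are at least $t$ exposed rounds and none of the first $t$ is decisive. Then $\Pr[\mathcal A_h]\le2^{-t}$, and $2^{-t}e^B\le e^{-B}\le1/m$. By Lemma A.2, except with probability $2/m$, some $h$ fits $u_k$ at the end and $\mathcal A_h$ fails.

Fix such an $h$, and only then draw the round $i$ that determines the exit. The tournament is worn in each of two cases.

- **Round $i$ comes after a decisive round.** The witness of that decisive round's winner lies on the trunk. By (∗), it has been re-embedded once more.
- **Round $i$ is not exposed and its loser is worn.** The loser's witness lies on the trunk and has its recorded vector inside $h$. By (∗), it has been re-embedded once more.

Every other round either has an unworn loser, or is exposed and preceded by no decisive round. There are at most $t$ rounds of the second type. Each loser is a uniformly random one of the two contestants, independently of which are worn. So the expected fraction of unworn losers, averaged over sub-tournaments of order $j+1$, is $f_j$. This proves (3).

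Summing gives $1\le(r+1)(t/k+2/m)$. Since $m\ge4^{r+1}\ge4(r+1)$, we obtain $4B\ge t\ge k/(2(r+1))$. Finally, $k\ge s^{1/(r+1)}/2$. ∎

### C.2 The construction

We may assume $r\le\ell$, since $r=\ell$ already gives $k=2$. Fix one scale of Algorithm 1.

Within a block, every ancestor of a named document is named. So the documents named $y$ form a downward path ending at $y$. Suppose a run carries the names $y_1,\dots,y_\lambda$ from top to bottom. When the run ending at $y_i$ was sealed, its named part was exactly the part above the first document named $y_i$. It was therefore sealed at level $i-1$.

**Claim.** *If the run ending at $z$ is sealed at level $\lambda$, then $w(z)\ge2^\lambda$.*

We use induction on the order of sealing. At that moment, some run below $z$ carries $\lambda$ names $y_1,\dots,y_\lambda$. These are distinct proper descendants of $z$ of equal depth, so their subtrees are disjoint. Hence $w(z)\ge1+\sum_{i=1}^{\lambda}2^{i-1}=2^\lambda$, proving the claim.

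It follows that every run carries at most $\mu=\lfloor\log_2m\rfloor+1$ names. After step 3, the unsealed runs contained in $S(u)$ have distinct levels, so there are at most $\mu+1$ of them. At most one further layer meets $S(u)$ in less than a full run. Lemma A.4 therefore applies with the sealed runs as the ready runs, $J=r$, and $N=\mu+2$.

Give each document a private token. When it receives the name $y$ at scale $k^j$, also give it the token $(j,y,\Lambda)$ for each dyadic layer $\Lambda$ containing its depth. Its token set has size at most $1+r\ell$ and changes at most $r$ times.

For the query $u$, set $A^-=\emptyset$ and build $A^+$ from the partition in Lemma A.4.

- For a single document, include its private token.
- For a sealed run of scale $k^j$ and each name $y$ on it, split the depths at which the run is named $y$ into at most $2\ell$ dyadic layers $\Lambda$. Include the tokens $(j,y,\Lambda)$.

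At each scale, at most one document of any given depth is named $y$. So only documents of $S(u)$ hold tokens of $A^+$, and each of them holds one. Thus (2) holds with
$$
a=O(\log^2m),\qquad b=2\ell\mu k\big(1+r(\mu+2)\big)=O(k\log^4m).
$$
Lemma A.3 completes the proof. ∎

## Appendix D: Proof of Theorem 5.1

### D.1 The lower bound

Let $k=\lfloor s^{1/J}\rfloor$, and again assume $k\ge2$. Run $\lfloor m/(2k)^J\rfloor$ separate tournaments of order $J$ in the winner version. Since $m\ge s^2\ge k^{2J}$, they insert $m'\ge(1-2/k)m$ documents.

Fix a sub-tournament of order $j\ge1$ and a halfspace $h$. Each contestant's trunk has exactly $L=k^{j-1}$ documents. In round $i$, let $Y_i$ count the recorded vectors of the winner's trunk that lie outside $h$, together with those of the loser's trunk that lie inside $h$. Given the past, the two equally likely values of $Y_i$ sum to $2L$. So $Y_i-L$ is a martingale difference bounded by $L$ in absolute value.

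With $\lambda=\sqrt{6kB}$, Azuma's inequality gives
$$
\Pr\Big[\sum_{i=1}^kY_i\le L(k-\lambda)\Big]\le e^{-\lambda^2/(2k)}=e^{-3B}.
$$
If $\lambda>k$, then $B>k/6$ and we are done. Otherwise, apply Lemma A.2 and (∗). With probability at least $1-2/m$, at least $k^j(1-\lambda/k)$ documents on the contestants' trunks are re-embedded between their toss and the end of this sub-tournament.

No re-embedding is counted twice. A document belongs to one sub-tournament of each order, and its toss at order $j+1$ comes after its sub-tournament of order $j$ has ended.

There are $m'/(2k)^j$ sub-tournaments of order $j$. By linearity of expectation, the rate $\rho$ satisfies
$$
\rho\ \ge\ \Big(1-\frac2m\Big)\Big(1-\frac2k\Big)\Big(1-\frac\lambda k\Big)\sum_{j=1}^J2^{-j}
\ \ge\ 1-2^{-J}-7\sqrt{B/k}.
$$
Hence $B\ge\varepsilon^2k/49\ge\varepsilon^2s^{1/J}/98$. ∎

### D.2 The construction

We may assume $J\le\ell$, since $J=\ell$ gives $k=2$ and a smaller rate than any larger $J$. Steps 1–4 of Algorithm 2 do not depend on $I$. Because weights never decrease, they have the following properties.

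- **A document is pruned at most once.** Afterwards, all its remaining memberships have scale at most $Mw(v)$.
- **Membership in a closed block is final.** After the closing step, every member of a block of scale $L$ satisfies $Mw(v)\ge L$, so it is never removed. By the same inequality, its token for that block is not withheld.
- **An anchored run lies in a closed block.** Its top is heavier than the top of the closed block below it.

**Lemma D.1.** *At most $\varepsilon m/(\ell+1)$ documents are promoted.*

*Proof.* Fix a scale $L=L_j$, and consider the end of the sequence. Form a forest $F$ on the closed blocks of scale $L$. Make $X'$ a child of $X$ if the parent of the top of $X'$ ends a run $P$ of $X$, and label that edge by $P$. The labels are exactly the anchored runs. Call the edge *late* if the last document of $P$ arrived after the step in which $X$ closed.

The *region* of $X$ is the subtree of its top, minus the subtrees of the tops of its children in $F$. Regions are disjoint, and their sizes satisfy three bounds.

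- A leaf of $F$ has at least $KL$ documents in its region.
- A block with one child has at least $L$, namely those of the labeling run.
- A block with one child and a late edge has at least $KL$. Indeed, the $KL$ documents that closed it are older than the child's top, so they are not its descendants.

Let $n_0,n_1,n_1'$ count these three kinds of blocks. Then $L(n_0+n_1)\le m$ and $KL(n_0+n_1')\le m$. In any forest, at most $2n_0$ edges leave vertices with two or more children. So $F$ has at most $2m/L$ edges, of which at most $2m/(KL)$ are late. Late edges account for at most $2m/K$ promotions.

Now let $P$ label an edge that is not late. Every document of $P$ joined its block on arrival. If $v\in P$ is no longer a member, it was pruned when one of its blocks, of some scale $L_i$, closed. At that moment $Mw(v)<\min\{L,L_i\}$.

Documents on a downward path have distinct positive weights. So one closing at scale $L_i$ removes at most $\min\{L,L_i\}/M$ documents of $P$ from its block. The run $P$ meets $\max\{1,L/L_i\}$ blocks of scale $L_i$, and each closes at most once. Summing over $i$, at most $JL/M$ documents of $P$ are not members.

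The number of promotions at scale $L$ is therefore at most
$$
\frac{2m}K+\frac{2m}L\cdot\frac{JL}M\le\frac{4m}K .
$$
Over all scales, this is at most $4\ell m/K\le\varepsilon m/(\ell+1)$. ∎

**The rate.** Address tokens never change. A promoted document changes its simulated tokens once at promotion and at most $\ell$ times afterwards. By Lemma D.1, these changes number at most $\varepsilon m$.

It remains to count changes of membership tokens. If $v$ is pruned, let $\kappa$ be the least $j$ with $L_j>Mw(v)$ at that moment. If it is never pruned, let $\kappa=J+1$. The value $\kappa$ does not depend on $I$. There are three cases.

- **$I=\kappa$.** Any tokens lost by pruning were still withheld, and no withheld token ever appears. There is no change.
- **$I>\kappa$.** No withheld token ever appears, and pruning causes at most one change.
- **$I<\kappa$.** There is at most one change when withheld tokens appear. If $\kappa\le J$, there is at most one more at pruning.

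For $\kappa=J+1$, the expected number of changes is at most $\Pr[I\le J]=1-2^{-J}$. For $\kappa\le J$, it is at most
$$
1-\Pr[I=\kappa]+\Pr[I<\kappa]
=1-2^{\kappa-1-J}+(2^{\kappa-1}-1)2^{-J}
=1-2^{-J}.
$$
So the scheme has rate $1-2^{-J}+\varepsilon$.

**The queries.** Fix $u$. A run of scale $L$ in $S(u)$ that ends at least $KL$ levels above $u$ is anchored, because the next document of $S(u)$ has weight at least $KL$. Lemma A.4 thus applies with the anchored runs as the ready runs and $N=K+1$. It partitions $S(u)$ into $O(k\ell K)$ pieces. Put the following tokens in $A^+$:

- the address token of scale 1 of each single-document piece;
- the membership token of the block of each run piece;
- all tokens of the simulated scheme's query for $u$.

To build $A^-$, consider a run piece of scale $L$ with block $X$. Let $Z$ be the set of members of $X$ that have no other member below them. When $X$ closed, the documents of $Z$ had disjoint subtrees of size at least $L/M$ inside a subtree of size $KL$. Hence $|Z|\le KM$.

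For each $z\in Z\setminus S(u)$, the set $(S(z)\cap X)\setminus S(u)$ is a downward path. Split it into at most $2\ell$ dyadic runs, and put the address tokens of their blocks in $A^-$. These blocks cover all members of $X$ outside $S(u)$. Their tops are not in $S(u)$, so they contain no document of $S(u)$. In particular, $A^+$ and $A^-$ are disjoint.

We now verify (2).

- **Case 1: $v\in S(u)$.** Then $v$ holds no token of $A^-$. It is a single-document piece, or a member of its run's block, or promoted. In each case it holds a token of $A^+$.
- **Case 2: $v\notin S(u)$.** Then the only tokens of $A^+$ that $v$ can hold are membership tokens. It holds at most one, since the pieces occupy disjoint depth intervals. If it holds one, it also holds a token of $A^-$.

The size of the scheme is
$$
a=O(\ell^2),\qquad b=O(k\ell K\cdot\ell KM)+O(\log^4m)=O(\varepsilon^{-3}k\log^9m).
$$
Since $k\le2s^{1/(J+1)}$, Lemma A.3 gives the stated dimension and margin. ∎
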